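# Feature Selection for Ridge Regression: Tight Bounds on the Risk Inflation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the fixed design risk of ridge regression must grow when $r$ features of a data set with $n$ points are selected and rescaled without using the labels. For condition number at most $\kappa$ and $C_0n\le r\le c_0n^2$, the best possible worst-case risk ratio of a deterministic method is $1+\Theta(\min\{\kappa\sqrt{n/r},\,n^2/r\})$. We also find the rate for randomized methods, which is better when $r\gg n\kappa^2$. With no bound on the condition number, both ratios are asymptotic to $1/(1-\sqrt{1-2r/n^2})$. A constant risk ratio therefore requires $\Theta(n^2)$ features, even if an oracle tunes the penalty after the selection. This disproves the condition-free risk bounds stated by Paul and Drineas for spectral sparsification and leverage-score sampling, and gives their optimal replacement.

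## 1 Introduction

Unsupervised feature selection for ridge regression keeps a few features, rescales them, and fits the usual estimator to the smaller data set. One would like the risk of this estimator to be close to the full-feature risk for every signal and noise level.

Paul and Drineas (2016) proposed selecting features by spectral sparsification. With $O(n/\Delta^2)$ features, the reduced kernel matrix satisfies $(1-\Delta)K\preceq\tilde K\preceq(1+\Delta)K$. They concluded that the risk grows by a factor of at most $(1-\Delta)^{-2}$. Their argument treats the bias as a decreasing function of the kernel matrix. However, the bias involves the square of a resolvent, and squaring does not preserve the positive semidefinite order.

This gap leaves open whether the conclusion holds, for that method or for a better one. Lower bounds for sparsifiers do not answer the question, because a selection with small risk need not approximate the kernel or the fitted values. It may, for instance, use very large weights to trade bias for variance. We prove lower bounds against all choices of features and weights, and we match them with upper bounds.

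## 2 Our Contributions

Let $\mathcal I_{\rm det}(n,r,\kappa)$ be the smallest risk ratio that deterministic selection of $r$ features can guarantee on data with $n$ points and condition number at most $\kappa$. Let $\mathcal I_{\rm rand}(n,r,\kappa)$ be its analogue for the expected risk of randomized selection. The selection may depend on the data matrix and the penalty. Section 3.3 gives the formal definitions.

**The rate in all three parameters.** For $C_0n\le r\le c_0n^2$, Theorem 4 gives, up to absolute constants,
$$
\mathcal I_{\rm det}-1\asymp\min\Big\{\kappa\sqrt{\frac nr},\ \frac{n^2}r\Big\},\qquad
\mathcal I_{\rm rand}-1\asymp\min\Big\{\frac{\kappa^2n}r,\ \kappa\sqrt{\frac nr},\ \frac{n^2}r\Big\}.
$$
For small $\epsilon$, a ratio of $1+\epsilon$ thus takes $\Theta(\min\{n\kappa^2/\epsilon^2,n^2\})$ features deterministically and $\Theta(\min\{n\kappa^2/\epsilon,n^2\})$ with randomization. With $O(n)$ features, the ratio can be of order $n$ already at condition number $n$.

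**The leading constant for arbitrary designs.** If $r/n\to\infty$ and $r\le\binom n2$, then for $\kappa=\infty$ both quantities equal
$$
\frac{1+o(1)}{1-\sqrt{1-2r/n^2}}
$$
(Theorem 6). A ratio of $1+o(1)$ therefore needs $(1-o(1))n^2/2$ features, asymptotically as many as suffice to reproduce $K$ exactly.

**The role of the penalty.** The large ratios persist if an oracle that knows the signal chooses the penalty after the selection (Theorems 2 and 5). In the protocol of Paul and Drineas, one selection must serve for all penalties. There, even $\binom n2$ features guarantee no finite ratio (Theorem 7).

## 3 Background and Related Work

### 3.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. For $B\subseteq\{1,\dots,d\}$, the space $\mathbb R^B$ consists of the vectors supported on $B$.

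Let $s_j(Z)$ be the $(j+1)$-th largest singular value of $Z$. Then $\|Zx\|\le s_j(Z)\|x\|$ on a subspace of codimension at most $j$. Passing to a submatrix does not increase $s_j$, and
$$
s_{i+j}(ZZ')\le s_i(Z)s_j(Z'),\qquad \sqrt j\,s_j(Z)\le\|Z\|_F,\qquad j\,s_j(Z)\le\|Z\|_*.
$$

### 3.2 Matrix Sampling Formalism

The data matrix $X\in\mathbb R^{d\times n}$ has one row per feature and has rank $n$. Its condition number is $\kappa_X=\sigma_{\max}(X)/\sigma_{\min}(X)$, and its kernel is $K=X^TX$.

An *$r$-selection* is a vector $w\in[0,\infty)^d$ with at most $r$ nonzero entries. It multiplies feature $i$ by $\sqrt{w_i}$, giving the kernel
$$\tilde K=X^TWX,\qquad W=\operatorname{diag}(w).$$
Every method that samples and rescales $r$ rows has this form. By Carathéodory's theorem, some $\binom{n+1}2$-selection has $\tilde K=K$.

### 3.3 Ridge Regression Basics

The response is $y=z+\omega$, where $z=X^T\beta$ and $\omega$ has mean zero and covariance $\sigma^2I$. Since $X$ has rank $n$, the signal $z$ can be any vector in $\mathbb R^n$. The fitted values $\hat y=K(K+n\lambda I)^{-1}y$ have risk
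$$
R_\lambda(K)=\frac1n\mathbb E_\omega\|\hat y-z\|^2=\frac{\sigma^2}n\operatorname{tr}\big(K^2(K+n\lambda I)^{-2}\big)+n\lambda^2z^T(K+n\lambda I)^{-2}z .
$$
The risk after selection is $R_\lambda(\tilde K)$, with the same $z$.

The *inflation* of a possibly random selection at penalty $\lambda$ is
$$\sup_{(z,\sigma)\ne0}\ \mathbb E R_\lambda(\tilde K)/R_\lambda(K),$$
where the expectation is over the selection. We define $\mathcal I_{\rm det}(n,r,\kappa)$ by taking the infimum of the inflation over $r$-selections, and then the supremum over $d$, $\lambda>0$ and $X$ with $\kappa_X\le\kappa$. Allowing random $r$-selections defines $\mathcal I_{\rm rand}\le\mathcal I_{\rm det}$.

By rescaling $X$, **we assume $n\lambda=1$** unless stated otherwise. Put
$$
A=K+I,\quad \tilde A=\tilde K+I,\quad T=\tilde A^{-1}A,\quad \psi(u)=\frac u{1+u},\quad V(K)=\|\psi(K)\|_F^2 .
$$
Then $nR_\lambda(K)=\sigma^2V(K)+\|A^{-1}z\|^2$, so
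$$
\text{inflation}=\max\Big\{\frac{\mathbb EV(\tilde K)}{V(K)},\ \|\mathbb E\,T^TT\|\Big\}.\tag{1}
$$
The function $V$ increases with each eigenvalue, so it is monotone in the positive semidefinite order. Also $V\le n$, and $V(tK)\le t^2V(K)$ for $t\ge1$.

Our examples have the form $X=U\Sigma$, with $U^TU=I$ and $\Sigma$ positive diagonal. For these we use
$$
M=U^TWU,\quad \Lambda=\Sigma^{-2},\quad N=(M+\Lambda)^{-1},\quad T=\Sigma^{-1}N(I+\Lambda)\Sigma.\tag{2}
$$

### 3.4 Related Work

The closest work is Paul and Drineas (2016), whose Theorems 4 and 5 state the bound $(1-\Delta)^{-2}$ for leverage-score sampling and spectral sparsification. We use the arXiv numbering and read $\Delta$ as the spectral error, as in their Lemma 8 and their proof. Lu et al. (2013) had stated a bound of the same form for the randomized Hadamard transform, which is not a feature selection method.

Monotonicity of the bias is asserted in Bach (2013). El Alaoui and Mahoney (2015) noticed that this step is problematic and repaired it for Nyström approximations; see also Musco and Musco (2017). Those approximations use linear combinations of features. Avron et al. (2017) showed that spectral approximation controls the risk in terms of a larger surrogate, whose bias term contains only the first power of the resolvent. McCurdy (2018) states a relative risk bound for deterministic ridge leverage selection at a particular penalty, and bounds the number of features under a decay assumption.

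Kacham and Woodruff (2022) proved a lower bound that grows with $\|X\|^2/\lambda$. It concerns oblivious sketches and the training objective. Babecki et al. (2023) studied graph sparsifiers that preserve some eigenpairs exactly, and we use a count of linear equations similar to theirs. We know of no earlier superlinear lower bound on the number of features needed for constant inflation when the weights may depend on the data.

## 4 Our Main Tools

### 4.1 Spectral Sparsification with Linear Constraints

**Lemma 1** (Friedland, 2026, Theorem 3.1). *There is an absolute constant $C$ with the following property. Let $0<\Delta\le1$ and $r(\Delta)=\lceil Cn/\Delta^2\rceil$. For any $X$ and any $q$ linear functionals on symmetric matrices, there is a $(q+r(\Delta))$-selection such that every functional takes the same value on $\tilde K$ and $K$, and*
$$(1-\Delta)K\preceq\tilde K\preceq(1+\Delta)K.\tag{3}$$

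The case $q=0$ is due to Batson et al. (2009), and Lau et al. (2025) treat general linear constraints. The coefficient one on $q$ matters only for our Theorem 6.

**Lemma 2.** *There is a random $(1+r(\Delta))$-selection that always satisfies (3) and has $\mathbb E\tilde K=K$.*

*Proof.* The kernels of the $(1+r(\Delta))$-selections satisfying (3) form a compact set. If $K$ were outside its convex hull, a linear functional would strictly separate $K$ from the set. This contradicts Lemma 1 with $q=1$. ∎

### 4.2 A Random Frame

The lower bounds for finite $\kappa$ use the following construction. Let $k,m,p$ be positive integers with
$$m\ge400k,\qquad p\le10^{-5}m,\qquad d:=kp\ge1000m.\tag{4}$$
These conditions force $k\ge10^8$; we do not optimize constants. Put
$$\theta=\sqrt{m/d},\qquad j=\lfloor k/20\rfloor,\qquad \ell=\lfloor m/50\rfloor.$$
Split the $d$ features into $k$ groups of size $p$. Let the columns of $G\in\mathbb R^{d\times k}$ be the group indicators divided by $\sqrt p$, and let $\Pi=I-GG^T$.

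Given a selection of at most $d/20$ features, call a group *thin* if at most half of its features are selected. At least $0.9k$ groups are thin. If $x$ is supported on selected features and $x^{(g)}$ is its restriction to a thin group $g$, then Cauchy–Schwarz gives $(G^Tx)_g^2\le\|x^{(g)}\|^2/2$. Hence
$$\|\Pi x\|^2\ge\sum_{g\text{ thin}}(G^Tx)_g^2.\tag{5}$$

**Lemma 3.** *Under (4), there is $H\in\mathbb R^{d\times m}$ such that $[G\ H]$ has orthonormal columns and the following hold.*

*(i) For every $B$ with $|B|\le\ell$ and every diagonal $D$, the space $\mathbb R^B+\operatorname{range}(DG)$ has a subspace of codimension at most $2j$ on which $\|H^Tx\|\ge\frac\theta4\|\Pi x\|$.*

*(ii) If $v\in[0,1]^d$ and $\sum v_i\le\ell$, then $s_j(H^T\operatorname{diag}(v)H)\le4\theta^2$.*

*(iii) If $v\in[0,1]^d$ and $\sum v_i\ge\ell$, then $V(\theta^{-2}H^T\operatorname{diag}(v)H)\ge m/500^2$.*

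*Proof.* We use two standard facts. First, the singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Second, the $u$-neighborhood of a set of Gaussian measure at least $1/2$ has measure at least $1-e^{-u^2/2}$ (Ledoux, 2001).

Let $\Gamma\in\mathbb R^{d\times m}$ be standard Gaussian. Call a subspace $\mathcal W\subseteq\operatorname{range}\Pi$ *good* if $\Gamma^T|_{\mathcal W}$ is within Frobenius distance $0.1\sqrt{jm}$ of a map whose singular values all lie in $[0.7\sqrt m,1.3\sqrt m]$. By the two facts, a fixed subspace of dimension at most $m/25$ is good with probability at least $1-e^{-jm/200}$.

For each $B$ with $|B|\le\ell$ and each group $g$, let $\mathcal Z_{B,g}$ consist of the vectors in $\operatorname{range}\Pi$ that are supported on $g$ and orthogonal to $\Pi\mathbb R^B$. Take a $1/200$-net of its unit sphere and add the zero vector. This needs at most $600^p$ points. Consider all spaces
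$$\Pi\mathbb R^B\oplus\operatorname{span}(y_1,\dots,y_k),\tag{6}$$
where $y_g$ is one of these points. There are at most $1200^d$ such spaces, each of dimension at most $\ell+k\le m/25$. We have $d\le10^{-5}km$ and $jm/200\ge km/8000$. A union bound therefore gives a $\Gamma$ for which:

- all these spaces are good;
- the singular values of $\Pi\Gamma$ lie in $[0.9\sqrt d,1.1\sqrt d]$;
- the rows of each group form a matrix of norm at most $3\sqrt m$.

Set $H=\Pi\Gamma(\Gamma^T\Pi\Gamma)^{-1/2}$. Then $[G\ H]$ has orthonormal columns and $H^T=H^T\Pi$. On a good space,
$$H^T|_{\mathcal W}=Z+E,\qquad \tfrac58\theta\|x\|\le\|Zx\|\le\tfrac32\theta\|x\|,\qquad \|E\|_F\le\tfrac18\theta\sqrt j.\tag{7}$$
In particular, $\|H^Tx\|\ge\theta\|x\|/2$ on a subspace of $\mathcal W$ of codimension at most $j$. Also, $\|H^Tx\|\le4\theta\|x\|$ for $x\in\mathcal Z_{B,g}$.

(i) The image under $\Pi$ of the given space has the form (6), where each $y_g\in\mathcal Z_{B,g}$ is zero or a unit vector. Replace each unit vector by its nearest net point. This changes the matrix of $H^T$, in the corresponding orthonormal bases, by at most $4\theta\sqrt k/200\le\theta\sqrt j/4$ in Frobenius norm. After discarding $j$ more dimensions, we retain the lower bound $\theta/2-\theta/4$. Now take the preimage under $\Pi$.

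(ii) Suppose first that $v$ is the indicator of a set $B$. By (7) for $\Pi\mathbb R^B$, the $j$ largest eigenvalues of $H^T\operatorname{diag}(v)H$ sum to at most $(3/2+1/8)^2j\theta^2\le4j\theta^2$. This sum is convex in $v$, and every admissible $v$ is a convex combination of such indicators.

(iii) Suppose first that $v$ is the indicator of a set $B$ of size $\ell$. The space $\mathbb R^B\cap\ker G^T$ lies in $\Pi\mathbb R^B$ and has dimension at least $\ell-k$. So $\theta^{-2}H^T\operatorname{diag}(v)H$ has at least $\ell-k-j\ge m/100$ eigenvalues of size at least $1/4$. Thus
$$\operatorname{tr}\psi(\theta^{-2}H^T\operatorname{diag}(v)H)\ge m/500.$$
The left side is concave and increasing in $v$, so the bound extends to every admissible $v$. Cauchy–Schwarz gives the claim. ∎

## 5 Theory

We begin with a lemma that handles both randomized selection and oracle tuning. Write $R^*(\tilde K)=\inf_{\lambda'>0}R_{\lambda'}(\tilde K)$.

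**Lemma 4.** *Let $Z\in\mathbb R^{n\times q}$ and $v_0,b_0>0$. Suppose that every $r$-selection satisfies*
$$V(\tilde K)\ge v_0\qquad\text{or}\qquad\|\tilde A^{-1}Z\|_F^2\ge b_0.$$
*Then for every random $r$-selection there is a signal $z$ such that, with $\sigma=1$,*
$$nR_\lambda(K)\le V(K)+\|A^{-1}Z\|^2,\qquad \mathbb E\min\{v_0,nR^*(\tilde K)\}\ge\mathbb E\min\{v_0,b_0\xi_1^2\},$$
*where $\xi$ is uniform on the unit sphere of $\mathbb R^q$.*

*Proof.* Take $z=Z\xi$. The first inequality holds for every unit $\xi$.

Fix a selection. Changing the penalty is equivalent to replacing $\tilde K$ by $t\tilde K$, which is again the kernel of an $r$-selection. As $t$ grows, $V(t\tilde K)$ is nondecreasing and $\|(t\tilde K+I)^{-1}z\|$ is nonincreasing. Define
$$t_*=\sup\{t:V(t\tilde K)<v_0\}\in(0,\infty],\qquad Z_*=\lim_{t\uparrow t_*}(t\tilde K+I)^{-1}Z.$$
The hypothesis gives $\|Z_*\|_F^2\ge b_0$. Considering $t\ge t_*$ and $t<t_*$ separately gives $nR^*(\tilde K)\ge\min\{v_0,\|Z_*\xi\|^2\}$.

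In a basis of right singular vectors, $\|Z_*\xi\|^2$ is at least a convex combination of the variables $b_0\xi_i^2$. By concavity of $\min\{v_0,\cdot\}$, the second inequality holds on average over $\xi$. Average over the selection as well, and then fix a suitable $\xi$. ∎

### 5.1 Upper Bounds on the Risk

Part (a) of the next theorem is a corrected form of the bound of Paul and Drineas. It needs only their sparsifier, followed by a common rescaling of the weights.

**Theorem 1.** *Let $0<\Delta\le1/2$. For every $X$ and $\lambda$, with $\kappa=\kappa_X$, there exist:*

*(a) an $r(\Delta)$-selection with inflation at most $1+12\kappa\Delta$;*

*(b) a random $(1+r(\Delta))$-selection with inflation at most $1+8\kappa^2\Delta^2$;*

*(c) for each $0\le k<n$, a $\big(kn-\binom k2+r(\Delta)\big)$-selection with inflation at most $(1+\sqrt\Delta)^2\,n/(k+1)$.*

*Proof.* Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $K$. Take a selection satisfying (3) and multiply its weights by $t\ge1$. Then $\tilde K=tK^{1/2}(I+F)K^{1/2}$ with $\|F\|\le\Delta$, and
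$$V(\tilde K)\le t^2(1+\Delta)^2V(K).\tag{8}$$
Put $A_t=tK+I$, $D_t=(tK)^{1/2}A_t^{-1}$ and $F'=(I+F\psi(tK))^{-1}F$. The Woodbury identity gives
$$\tilde A^{-1}=A_t^{-1}-D_tF'D_t.$$
Here $\|F'\|\le2\Delta$ and $\|D_t\|\le\min\{1/2,(t\mu_n)^{-1/2}\}$. For $t=1$ the identity gives $T=I-D_1F'K^{1/2}$.

(a) We have $\|A_t^{-1}A\|\le1$ and $D_tA=(K/t)^{1/2}+(1-1/t)D_t$. Hence
$$\|T\|\le1+2\Delta(\kappa/t+1/4).$$
Choose $t=\max\{1,\sqrt{\kappa\Delta}\}$ and put $u=\kappa\Delta/t$. Then $\Delta\le u$, and both $u$ and $u^2$ are at most $\kappa\Delta$. So $\|T\|^2\le(1+5u/2)^2\le1+12\kappa\Delta$. The factor in (8) is at most $1+3\kappa\Delta$. Now apply (1).

(b) Use Lemma 2 and $t=1$. Since $\mathbb EF=0$ and $F'=F-F\psi(K)F'$, we have $\|\mathbb EF'\|\le2\Delta^2$. Thus $\|T-I\|\le2\kappa\Delta$ and $\|\mathbb ET-I\|\le2\kappa\Delta^2$, which give $\|\mathbb ET^TT\|\le1+8\kappa^2\Delta^2$.

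For the variance, $\psi(\tilde K)=\psi(K)+D_1F'D_1$. Hölder's inequality for Schatten norms gives
$$\|D_1ZD_1\|_F\le\|Z\|\,\|D_1^2\|_F\le\|Z\|\sqrt{V(K)}$$
for every $Z$. Expanding the square yields $\mathbb EV(\tilde K)\le(1+8\Delta^2)V(K)$.

(c) In Lemma 1, require $\tilde K-K$ to annihilate the top $k$ eigenvectors of $K$. This amounts to $kn-\binom k2$ equations, and $F$ and $F'$ then annihilate these vectors too.

If $\mu_{k+1}\le1/\Delta$, take $t=1$. Then $\|T\|\le1+\Delta\sqrt{\mu_{k+1}}\le1+\sqrt\Delta$, and (8) controls the variance.

Otherwise $V(K)\ge(k+1)/(1+\Delta)^2$. Take $t$ so large that $\|T\|\le1$, and use $V(\tilde K)\le n$. ∎

### 5.2 Our Main Theorems for Bounded Condition Number

We first treat large inflation. The example has $k$ strong directions, which carry the signal, and $n-k$ weak directions, which the full estimator nearly ignores. Any sparse selection either moves signal into the weak directions or fits the noise in a constant fraction of them.

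**Theorem 2.** *Let $r\ge n$, and suppose that $\alpha=\min\{\kappa\sqrt{n/r},n^2/r\}$ exceeds a sufficiently large absolute constant. There are $\lambda$ and $X$, with $\kappa_X\le\min\{\kappa,n\}$, such that every random $r$-selection has a signal for which, with $\sigma=1$,*
$$\mathbb ER^*(\tilde K)\ge c\,\alpha\,R_\lambda(K).$$

*Proof.* By decreasing $\kappa$ we may assume $\kappa=\alpha\sqrt{r/n}$, which lies in $[1,n]$. Set
$$k=\lceil10^9n/\alpha\rceil,\qquad m=n-k,\qquad p=\lceil1000r/k\rceil.$$
Since $k\ge10^9r/n$ and $\alpha$ is large, (4) holds. Moreover $k\asymp n/\alpha$ and $\theta^2\asymp n/r$. With $G,H$ from Lemma 3, define
$$\eta=(k/n)^{1/4},\qquad\nu=\kappa\eta,\qquad X=[\nu G\ \ \eta H].$$
Then $K=\operatorname{diag}(\nu^2I_k,\eta^2I_m)$ and $V(K)\le k+m\eta^4\le2k$.

Fix an $r$-selection. Put $\tau=(\eta\theta)^{-2}$ and $v_i=\min\{w_i/\tau,1\}$.

*Case 1: $\sum v_i\ge\ell$.* The lower right block of $\tilde K$ is $\eta^2H^TWH\succeq\theta^{-2}H^T\operatorname{diag}(v)H$. Interlacing and Lemma 3(iii) give $V(\tilde K)\ge cn$.

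*Case 2: $\sum v_i<\ell$.* The set $B=\{i:w_i\ge\tau\}$ has at most $\ell$ elements. Let $W'$ be $W$ with the entries in $B$ set to zero, and let $S=H^TW'H$. Since $W'\preceq\tau\operatorname{diag}(v)$, Lemma 3(ii) gives $s_j(S)\le4/\eta^2$.

For $e\in\mathbb R^k$, define the following vectors, all linear in $e$:
$$a=\binom{a_1}{a_2}=\tilde A^{-1}\binom{\nu e}0,\qquad \zeta=\eta W'Ha_2,\qquad x=WXa-\zeta.$$
The vector $x=(W-W')Xa+\nu W'Ga_1$ is supported on selected features and lies in $\mathbb R^B+\operatorname{range}(W'G)$. The equation $X^TWXa+a=(\nu e,0)$ becomes
$$e=G^Tx+G^T\zeta+a_1/\nu,\qquad H^Tx=-a_2/\eta-\eta Sa_2.\tag{9}$$

We restrict $e$ by three linear conditions:

- $e$ is supported on thin groups;
- $a_2$ is orthogonal to the top $j$ eigenvectors of $S$;
- $x$ lies in the subspace given by Lemma 3(i).

The remaining space has dimension at least $0.9k-3j\ge k/2$. On it,
$$\|\Pi x\|\le\frac4\theta\|H^Tx\|\le\frac{20\|a\|}{\eta\theta},\qquad \|\zeta\|^2\le\eta^2\tau\,a_2^TSa_2\le\frac{4\|a\|^2}{(\eta\theta)^2}.$$
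Restrict the first equation of (9) to the thin groups and apply (5). As $\nu\ge\eta\theta$, we get
$$\|e\|\le\|\Pi x\|+\|\zeta\|+\|a\|/\nu\le23\|a\|/(\eta\theta).$$
For $Z=\sqrt k\,\nu^2\binom{I_k}0$, it follows that
$$\|\tilde A^{-1}Z\|_F^2\ge\frac{k^2}2\Big(\frac{\nu\eta\theta}{23}\Big)^2\ge c\,\frac{k^3\alpha^2}n\ge cnk.$$

The two cases let us apply Lemma 4 with $q=k$, $v_0=cn$ and $b_0=cnk$. We have $\|A^{-1}Z\|^2\le k$ and $\mathbb E\min\{1,k\xi_1^2\}\ge c$. The resulting signal satisfies $nR_\lambda(K)\le3k$ and $n\mathbb ER^*(\tilde K)\ge cn$. Since $n/k\asymp\alpha$, the theorem follows. ∎

For inflation close to one, we must also prevent the selection from reducing the bias by slightly overweighting the strong directions. We do so by pairing each strong direction with a weak one that necessarily receives the same weight.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for $n\le r\le c_0n^2$ and $1\le\kappa<\infty$,*
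$$\mathcal I_{\rm rand}(n,r,\kappa)\ge1+c\min\{1,\kappa^2n/r\},\qquad \mathcal I_{\rm det}(n,r,\kappa)\ge1+c\min\{1,\kappa\sqrt{n/r}\}.$$

*Proof.* Set $h=\lfloor n/2\rfloor$, $k=\lfloor h/401\rfloor$, $m=h-k$ and $p=\lceil1000r/k\rceil$. For small $c_0$, condition (4) holds, $j\asymp n$ and $\theta^2\asymp n/r$. Let $U_0=[G\ H]$ be given by Lemma 3, and put
$$X=\frac1{\sqrt2}\begin{pmatrix}\kappa U_0&U_0\\ \kappa I_h&-I_h\end{pmatrix}.$$
If $n$ is odd, append a $1\times1$ diagonal block equal to $1$. Then $K=\operatorname{diag}(\kappa^2I_h,I_{n-h})$. Block indices $1$ and $2$ refer to the two displayed sets of $h$ columns.

Suppose that a random $r$-selection has inflation at most $1+\epsilon$, where $\epsilon\ge0$. Write $Y=T-I$.

*Step 1: $Y$ is small.* By (1), every column satisfies
$$\mathbb E\big[2Y_{ii}+\|Ye_i\|^2\big]\le\epsilon.\tag{10}$$
Since $\psi(\tilde K)=\psi(K)-YA^{-1}$,
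$$V(\tilde K)\ge V(K)-2\sum_i\gamma_iY_{ii},\qquad\gamma_i=\frac{K_{ii}}{(1+K_{ii})^2}\le\frac14.$$
So (1) gives $\sum_i\gamma_i\mathbb EY_{ii}\ge-\epsilon n/2$. On block 2 we have $\gamma_i=1/4$, and elsewhere we use $\mathbb EY_{ii}\le\epsilon/2$. Together with (10), this yields
$$\mathbb E\operatorname{tr}Y_{22}\ge-3\epsilon n,\qquad b^2:=\mathbb E(\|Y_{12}\|_F^2+\|Y_{22}\|_F^2)\le7\epsilon n.\tag{11}$$

The appended coordinate, if present, splits off from every matrix, and we now discard it. Let $W$ and $Q$ be the diagonal weight matrices of the upper and lower rows of $X$. Put $P=U_0^TWU_0$ and $\rho=\kappa^{-2}$. Formula (2) becomes
$$
M=\frac12\begin{pmatrix}P+Q&P-Q\\P-Q&P+Q\end{pmatrix},\quad
\Lambda=\begin{pmatrix}\rho I&0\\0&I\end{pmatrix},\quad
T=\begin{pmatrix}(1+\rho)N_{11}&2\kappa^{-1}N_{12}\\ \kappa(1+\rho)N_{21}&2N_{22}\end{pmatrix}.\tag{12}
$$
Let $J$ exchange the two blocks. Since $JMJ=M$, the resolvent identity gives
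$$N-JNJ=(1-\rho)\,N\operatorname{diag}(I,-I)\,JNJ.$$
Its upper left block is $N_{11}-N_{22}=(1-\rho)(N_{11}N_{22}-N_{12}^2)$. By (12), this is
$$(1+\rho)Y_{11}-2Y_{22}=(1-\rho)(Y_{11}Y_{22}-Y_{21}^TY_{12}).$$
Put $a^2=\mathbb E(\|Y_{11}\|_F^2+\|Y_{21}\|_F^2)$, which is finite by (1). Taking traces and using (11) and Cauchy–Schwarz, we get $\mathbb E\operatorname{tr}Y_{11}\ge-6\epsilon n-ab$. Then (10) gives $a^2\le13\epsilon n+2ab$, so $a\le(\sqrt7+\sqrt{20})\sqrt{\epsilon n}$. Therefore
$$\mathbb E\|Y\|_F^2\le58\epsilon n,\qquad\mathbb E\operatorname{tr}Y\ge-28\epsilon n.\tag{13}$$

*Step 2: a consequence of sparsity.* Let $N_0=(I+\Lambda)^{-1}$. We claim that every $r$-selection satisfies
$$s_j(N-N_0)>1/16\qquad\text{or}\qquad s_j(N_{21})\ge\theta/256.\tag{14}$$
Suppose the first alternative fails. Since $N_0\succeq I/2$, each of $N$ and $N_{11}$ has at most $j$ eigenvalues below $1/4$. Thus $s_j(N^{-1})\le4$ and $s_j(N_{11}^{-1})\le4$. The identities
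$$M-I=N^{-1}(N_0-N)N_0^{-1},\qquad M_{21}=-(N^{-1})_{22}N_{21}N_{11}^{-1}$$
then give $s_{2j}(M-I)\le1/2$ and $s_{3j}(M_{21})\le16s_j(N_{21})$.

The diagonal matrix $G^TWG$ is a principal submatrix of $P$, and $P$ is the compression of $M$ to the vectors $(u,u)/\sqrt2$. So at most $2j$ diagonal entries of $G^TWG$ are below $1/2$. If $e$ is supported on the thin groups whose entries are at least $1/2$, then (5) gives $\|\Pi WGe\|\ge\|e\|/2$. By Lemma 3(i) with $B=\emptyset$,
$$\|H^TWGe\|\ge\theta\|e\|/8$$
on a space of dimension at least $0.9k-4j>3j$. Since $Q$ is diagonal, $H^TWG$ is a submatrix of $P-Q=2M_{21}$. Hence $s_{3j}(M_{21})\ge\theta/16$, which proves (14).

*Step 3: the two bounds.* Since $\kappa(1+\rho)\ge2$, formula (12) gives both $\|Y\|_F\ge\|N-N_0\|_F$ and $\|Y\|_F\ge\kappa\|N_{21}\|_F$. By (14), every selection has $\|Y\|_F^2\ge cj\min\{1,\kappa^2\theta^2\}$. With (13), this proves the randomized bound.

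Now let the selection be deterministic. The first alternative in (14) forces $\epsilon\ge c$ by (13), so assume the second. From $T^TT\preceq(1+\epsilon)I$ we get $\epsilon I-Y-Y^T\succeq0$. By (13), this matrix has trace, and hence nuclear norm, at most $57\epsilon n$. Its lower left block is $-(\kappa+3/\kappa)N_{21}$. Thus
$$57\epsilon n\ge\kappa\|N_{21}\|_*\ge\kappa j\theta/256,$$
which proves the deterministic bound. ∎

Together, these theorems determine the rate.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ such that, for $C_0n\le r\le c_0n^2$ and $1\le\kappa\le\infty$,*
$$
\mathcal I_{\rm det}(n,r,\kappa)-1\asymp\min\Big\{\kappa\sqrt{\frac nr},\frac{n^2}r\Big\},\qquad
\mathcal I_{\rm rand}(n,r,\kappa)-1\asymp\min\Big\{\frac{\kappa^2n}r,\kappa\sqrt{\frac nr},\frac{n^2}r\Big\}.
$$

*Proof.* For the upper bounds, use Theorem 1(a) and (b) with $\Delta=C\sqrt{n/r}$, and Theorem 1(c) with $\Delta=1/2$ and $k=\lfloor r/(2n)\rfloor$.

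For the lower bounds, let $\alpha$ be as in Theorem 2. If $\alpha$ exceeds a large constant $C_1$, that theorem gives $\mathcal I_{\rm det}\ge\mathcal I_{\rm rand}\ge1+c\alpha$. Otherwise, taking $c_0<1/C_1$, we have $\kappa\sqrt{n/r}=\alpha\le C_1$, and Theorem 3 gives both bounds. ∎

### 5.3 Our Main Theorems for Arbitrary Designs

For unbounded condition number, we can count the necessary features more precisely. Let $n\ge2$ and $1\le k\le n$. Put
$$\mathcal P_k=\{(a,b):a\le k,\ a<b\le n\},\qquad r_k=|\mathcal P_k|=kn-\binom{k+1}2.$$

**Lemma 5.** *There is $U\in\mathbb R^{\binom{n+1}2\times n}$ with $U^TU=I$ and the following property. Fix $0<\eta\le1$ and let*
$$X_L=U\operatorname{diag}(L^k,L^{k-1},\dots,L,\eta,\dots,\eta).$$
*Suppose that, along a sequence $L\to\infty$, we are given $r_k$-selections for $X_L$ with $\|T\|$ bounded. Then the smallest eigenvalue of $M=U^TWU$ tends to infinity along a subsequence.*

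*Proof.* For $u\in\mathbb R^n$, put $\varphi(u)=(u_au_b)_{(a,b)\in\mathcal P_k}$. We choose the rows $u^{(i)}$ of $U$ so that

- every square submatrix of $U$ is nonsingular;
- any $r_k$ of the vectors $\varphi(u^{(i)})$ are linearly independent.

Both conditions hold outside a proper algebraic set. For the second, this is because the monomials in $\varphi$ are linearly independent. Both are also unaffected by rescaling rows.

To arrange $U^TU=I$, start with the vectors $e_a$ and $e_a+e_b$ for $a<b$. Their outer products form a basis of the symmetric matrices. After a change of coordinates, these outer products sum to $I$. After a small generic perturbation, $I$ is still a positive combination of them. Absorb the coefficients into the rows.

Now use (2). Bounded diagonal entries of $T$ imply that the positive definite matrix $N$ is bounded. For $(a,b)\in\mathcal P_k$ we have $|T_{ba}|\ge L|N_{ba}|$, so $N_{ba}\to0$. Pass to a subsequence on which the support of $w$ is fixed, $w_i\to w_i^*\in[0,\infty]$ and $N\to N^*$. The matrix $N^*$ is block diagonal, and its first $k$ blocks have size one. Let $B=\{i:w_i^*=\infty\}$.

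Suppose $B$ is empty. Then $M+\Lambda$ converges to the inverse of $N^*$, which has the same block structure. Hence $\sum_iw_i^*\varphi(u^{(i)})=0$, and independence forces $w^*=0$. But then the inverse of $N^*$ is $\lim\Lambda$, which is singular. This is a contradiction.

So there is some $i\in B$. From $(u^{(i)})^TNu^{(i)}\le1/w_i$ we get $N^*u^{(i)}=0$. The first coordinate of $u^{(i)}$ is nonzero, so $e_1^TN^*e_1=0$.

If $|B|<n$, the condition on submatrices gives a vector $y$ with $y_1=1$ that is orthogonal to all rows in $B$. Then $y^TN^{-1}y$ is bounded, and Cauchy–Schwarz gives the contradiction
$$1\le(y^TN^{-1}y)(e_1^TNe_1)\to0.$$
Thus $|B|\ge n$. The rows in $B$ span $\mathbb R^n$ and their weights diverge, which proves the lemma. ∎

This gives a lower bound with no unspecified constants, valid in every dimension.

**Theorem 5.** *Let $r\le kn-\binom{k+1}2$ and $0<\delta<1$. There are $X$ and $\lambda$ such that every random $r$-selection has a signal for which, with $\sigma=1$ and with probability at least $1-\delta$,*
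$$R^*(\tilde K)\ge(n/k-\delta)\,R_\lambda(K).$$
*In particular, $\mathcal I_{\rm rand}(n,r,\infty)\ge n/k$.*

*Proof.* Fix a small $\eta>0$, and put $v_0=n-\eta$ and $Z=\eta A$. Choose $b_0$ so large that $\mathbb E\min\{v_0,b_0\xi_1^2\}\ge v_0-\eta\delta$.

For large $L$, the matrix $X_L$ satisfies the hypothesis of Lemma 4. Otherwise there would be a sequence of selections with $V(\tilde K)<n-\eta$ and $\eta^2\|T\|_F^2<b_0$. Lemma 5 would then give $V(\tilde K)\to n$ along a subsequence, a contradiction.

The signal from Lemma 4 has $nR_\lambda(K)\le k+n\eta^4+\eta^2$. By Markov's inequality for $v_0-\min\{v_0,nR^*(\tilde K)\}$, it also has $nR^*(\tilde K)\ge n-2\eta$ with probability at least $1-\delta$. Taking $\eta$ small finishes the proof. ∎

For fixed spectral error and failure probability, sparsification selects $O(n)$ features and leverage-score sampling selects $O(n\log n)$. Theorem 5 gives risk ratios of $\Omega(n)$ and $\Omega(n/\log n)$, respectively. Hence Theorems 4 and 5 of Paul and Drineas (2016) do not hold without a further assumption.

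Our Theorem 5 is asymptotically exact.

**Theorem 6.** *If $r/n\to\infty$ and $r\le\binom n2$, then $\mathcal I_{\rm det}(n,r,\infty)$ and $\mathcal I_{\rm rand}(n,r,\infty)$ both equal*
$$\frac{1+o(1)}{1-\sqrt{1-2r/n^2}}.$$

*Proof.* For $0<u\le n^2/2$, let
$$f(u)=n-\sqrt{n^2-2u}=\frac{2u}{n+\sqrt{n^2-2u}},$$
the smaller solution $k$ of $kn-k^2/2=u$. The second expression shows that $f(r)\ge r/n\to\infty$, and that
$$(1-\sqrt\delta)f(u)\le f((1-\delta)u)\le f(u)\qquad(0<\delta<1).\tag{15}$$

For the lower bound, take $k=\lceil f(r+n/2)\rceil\le n$. Then $r\le r_k$, and $k=(1+o(1))f(r)$ by (15). Apply Theorem 5.

For the upper bound, take $\delta=(n/r)^{1/2}$, $\Delta=(n/r)^{1/8}$ and $k=\lfloor f((1-\delta)r)\rfloor$. Since $n/2+r(\Delta)=o(\delta r)$, we eventually have $kn-\binom k2+r(\Delta)\le r$. Theorem 1(c) and (15) bound the inflation by $(1+o(1))n/f(r)$. ∎

Theorem 1(c) uses the penalty to choose the scale of the weights. Our last theorem shows that some such dependence is necessary.

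**Theorem 7.** *For every $n\ge2$ and every $\gamma>1$, there is an $X$ with $\binom{n+1}2$ features such that every random $\binom n2$-selection has inflation greater than $\gamma$ at some penalty.*

*Proof.* Use Lemma 5 with $k=n$, so that $r_k=\binom n2$. Suppose that each $X_L$ has a random selection with inflation at most $\gamma$ at every penalty.

Taking $z=0$ and $\lambda\to\infty$, Fatou's lemma gives $\mathbb E\|\tilde K\|_F^2\le\gamma\|K\|_F^2\le\gamma nL^{4n}$. Since $e_1^T\tilde Ke_1=L^{2n}e_1^TMe_1$, we get $\mathbb E(e_1^TMe_1)^2\le\gamma n$. Taking $n\lambda=1$ gives $\mathbb E\|T\|_F^2\le\gamma n$.

For each $L$, some outcome therefore satisfies $(e_1^TMe_1)^2+\|T\|_F^2\le2\gamma n$. These outcomes contradict Lemma 5. ∎

## 6 Conclusion

We determined the worst-case risk inflation of unsupervised feature selection for ridge regression up to constant factors for every condition number, and found its leading constant for arbitrary designs. Linearly many features suffice to approximate the kernel spectrally, but preserving the risk for every signal can require quadratically many.

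The results concern ordinary ridge regression on rescaled features, and do not apply to linear combinations of features or to general quadratic penalties. The selection attaining the constant in Theorem 6 rests on an existence theorem, and we have not given an efficient algorithm for it. It also remains open to characterize the best inflation in terms of the whole spectrum of $K$.
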